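# Lower Bounds and Exact Convergence Orders for the Safeguarded Three-point Step Size Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-point step size gradient method (TBB) of Sun, Zhao and Wang caps its trial step at $\sigma_2\in(1,2)$ times the short Barzilai–Borwein step, and then backtracks with factor $\omega$ and Armijo constant $c$. It is proved that, for the long step size formulas, this cap can stay active forever and reduce the method to the speed of steepest descent. Let a quadratic have Hessian $A_0+\mu I$ and condition number $\kappa$, where $A_0\ne0$ is singular and positive semidefinite, and neither $\|A_0\|$ nor $\sigma_2$ is a power of $1/\omega$. For almost every linear term and all small $\mu>0$, relative accuracy $\epsilon$ takes $\Theta(\kappa\log(1/\epsilon))$ iterations. A lower bound of this order also holds on an open set near every sufficiently ill-conditioned nondegenerate minimizer with Lipschitz Hessian, if the largest eigenvalue is not 1. Moreover, on nonresonant two-dimensional quadratics with $\kappa$ above an explicit threshold and $\sigma_2<2(1-c)$, the $m$-point method has R-order exactly $5^{1/(2m+1)}$ on an open set, and no infinite run is Q-superlinear.

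**Key words:** Unconstrained optimization, BB method, Three-point step size gradient method, Safeguard, Lower bound, R-order

## 1. Introduction

We study gradient methods for the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

that is, iterations $x_{k+1}=x_k-t_kg_k$ with $g_k=\nabla f(x_k)$. The extreme eigenvalues of the Hessian at the minimizer $x_*$ are denoted by $\mu\le L$, and $\kappa=L/\mu$.

Barzilai and Borwein [2] obtained a long and a short step size from the secant equation, and found the R-order $\sqrt2$ on two-dimensional quadratics. For strictly convex quadratics in any dimension, Raydan [3] proved convergence of this BB method, and Dai and Liao [4] proved an R-linear rate.

Lower bounds are more recent. Li and Sun [5] gave special starting points from which BB is as slow as steepest descent. Yang and Yuan [6] showed that $(\kappa-1)/(\kappa+1)$ is its sharp worst-case asymptotic factor. Li, Jiang and Hong [7] constructed, for each $n\ge4$, an open family of quadratics and starting points on which BB is not superlinear. These results concern BB without safeguard or line search.

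Sun, Zhao and Wang [1] fitted the step size to three points, confined it to an interval around the short BB step, and added a relaxed Armijo search. They gave a linear convergence theorem and a condition equivalent to Q-superlinear convergence [1, Theorems 3 and 4]. Their experiments favor the long formulas TBB1 and TBB1′.

In this paper we determine how far these rate results can be improved.

- For the long formulas, the linear rate $1-\Theta(1/\kappa)$ cannot be improved. It occurs for almost every linear term on nearly singular quadratics, apart from two resonances (Theorem 2). It also occurs on an open set for every function satisfying Assumption 5.1 with large $\kappa$ (Theorem 3). Unlike the bounds for plain BB, these need neither exceptional starting points nor designed spectra, and they hold already for $n=2$.
- In the plane, under Assumption 6.1, R-superlinear convergence does occur on an open set. There the third point lowers the order from $5^{1/5}$ to $5^{1/7}$ (Theorem 4).

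Several tools come from earlier work. Viewing the gradient as a measure on the spectrum goes back to Akaike [8], and was applied to relaxed steepest descent in [9]. Induction upward through the spectrum is Raydan's idea [3], extended to longer steps in [10]. Here it is also run downward, to bound the step sizes. Recurrences for the logarithmic ratio of two gradient components appear in [2, 11].

Section 2 recalls the step sizes. Section 3 states the algorithm and four lemmas. Sections 4 and 5 prove the lower bounds, and Section 6 treats superlinear convergence.

## 2. Formulas of step size

Put $s_{k,j}=x_k-x_{k-j}$ and $y_{k,j}=g_k-g_{k-j}$. For $j<0$ set $x_j=x_0$, $g_j=g_0$ and $t_j=0$. The long and short $m$-point formulas are

$$\alpha_k=\frac{\sum_{j=1}^{m-1}\|s_{k,j}\|^2}{\sum_{j=1}^{m-1}s_{k,j}^Ty_{k,j}},\qquad 
\alpha_k=\frac{\sum_{j=1}^{m-1}s_{k,j}^Ty_{k,j}}{\sum_{j=1}^{m-1}\|y_{k,j}\|^2}.\tag{2.1}$$

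They are called BB1 and BB2 when $m=2$, and TBB1 and TBB2 when $m=3$. Larger $m$ is suggested in [1, Remark 2.1]. The formulas TBB1′ and TBB2′ of [1, (2.10)–(2.13)] simplify to

$$\alpha_k=\frac{\|s_{k,2}\|^2}{s_{k,2}^Ty_{k,2}},\qquad \alpha_k=\frac{s_{k,2}^Ty_{k,2}}{\|y_{k,2}\|^2}.\tag{2.2}$$

We take (2.2) as their definition and assign them $m=3$. The BB2 step is denoted by $\beta_k$. A *long method* means BB1, TBB1 or TBB1′.

## 3. Algorithm and Properties

The algorithm of [1] is as follows.

**Step 1** Choose $x_0\in R^n$, $c,\omega,\sigma_1\in(0,1)$ and $\sigma_2\in(1,2)$. Set $\bar\alpha_0=1$ and $k=0$.

**Step 2** Stop if $g_k=0$.

**Step 3** Set $t_k=\omega^{p_k}\bar\alpha_k$ and $x_{k+1}=x_k-t_kg_k$, where $p_k\ge0$ is the least integer for which

$$f(x_k-t_kg_k)\le f(x_k)-ct_k\|g_k\|^2.\tag{3.1}$$

**Step 4** Increase $k$ by one, set $\bar\alpha_k=\min\{\sigma_2\beta_k,\max\{\sigma_1\beta_k,\alpha_k\}\}$, and return to Step 2.

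**Remark 3.1.** In the notation of [1], the relaxed rule is (3.1) with $c=\mu_1(1-L_k/2)$. We take $L_k$ constant, as in the experiments there, which use $c\in\{0.16,0.32\}$, $\omega=0.76$, $\sigma_1=0.52$ and $\sigma_2=1.2$. The absolute bounds $\alpha_{\min},\alpha_{\max}$ of [1] are omitted, since a poor choice slows the method trivially. In all runs below $\beta_k>0$, and these bounds are inactive if $\alpha_{\min}<\sigma_1/L$ and $\alpha_{\max}>\sigma_2/\mu$.

Let $f$ be quadratic with Hessian $A$, eigenvalues $\mu=\lambda_1\le\dots\le\lambda_n=L$ and orthonormal eigenvectors $v_i$. Write $g^i=v_i^Tg$ and

$$N_S(g)=\sum_{\lambda_i\in S}\lambda_i(g^i)^2,\quad N(g)=g^TAg,\quad R(g)=\frac{N(g)}{\|g\|^2},\quad M(g)=\frac{\|Ag\|^2}{N(g)}.$$

Thus $M(g)$ is the mean of the eigenvalues with weights $\lambda_i(g^i)^2/N(g)$. We have $g_{k+1}=(I-t_kA)g_k$ and $\beta_k=1/M(g_{k-1})$. A trial step $t$ is accepted exactly when $tR(g_k)\le2(1-c)$.

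Hence, if $\mu>0$ and $\tau=\min\{\sigma_1,2\omega(1-c)\}$, then for $k\ge1$,

$$\frac\tau L\le t_k\le\frac{\sigma_2}\mu,\qquad f(x_{k+1})-f(x_*)\le\Big(1-\frac{2c\tau}\kappa\Big)\big(f(x_k)-f(x_*)\big).\tag{3.2}$$

This is the upper bound that we shall match.

Replacing $f$ by $f/L$ and $\bar\alpha_0$ by $L$ preserves the iterates and multiplies each $t_k$ by $L$. In the rest of this section $L=1$, and $A$ may be singular. Write $g^+=(I-tA)g$.

Fix an integer $H\ge10$ such that $h=1/H$ satisfies $1+5h\le\sigma_2\le2-5h$. A step with $t_k=\sigma_2\beta_k$ is called *capped*. It satisfies, with room to spare,

$$1+4h\le t_kM(g_{k-1})\le2-4h.\tag{3.3}$$

**Lemma 1** Suppose that nonnegative numbers satisfy $u_{k+1}\le\max\{\vartheta u_k,w_k\}+e_k$ for $k\ge r$, where $\vartheta\le1$. Then

$$u_{k+1}\le\max\{u_r,w_r,\dots,w_k\}+\sum_{i=r}^ke_i.$$

If $\vartheta<1$ and all $e_k=0$, then $\limsup u_k\le\limsup w_k$.

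**Proof.** The first claim follows by induction. For the second, use $u_k\le\max\{\vartheta^{k-i}u_i,\sup_{l\ge i}w_l\}$ for $k\ge i$. ∎

The next lemma shows that capped steps cannot remove the top of the spectrum. Define

$$X_j(g)=\frac{N_{(1-jh,1]}(g)}{N_{(1-h,1]}(g)},\qquad 1\le j\le H.$$

Then $X_1=1$ and $M(g)\ge(1-h)/X_H(g)$.

**Lemma 2** Let $t\ge1+4h$, $N_{(1-h,1]}(g)>0$ and $2\le j\le H$. Then:

(i) $X_j(g^+)\le h^{-2}X_j(g)$;

(ii) if $1/t\le1-(j+1)h/2$, then $X_j(g^+)-1\le\vartheta(X_j(g)-1)$, where $\vartheta<1$ depends only on $A$ and $h$;

(iii) if $1/t>1-(j+1)h/2$ and $tM(g)\ge1+4h$, then $X_j(g)\le X_{j-1}(g)/h$.

**Proof.** Put $a=1/t$, so that $a\le1-2h$. Up to a common factor, the step multiplies the weight of $\lambda$ by $(\lambda-a)^2$. This is at most 1 on $[0,1]$ and at least $h^2$ on $(1-h,1]$, which gives (i).

In (ii), $a$ is at most the midpoint of $(1-jh,1-h]$, so $|\lambda-a|\le1-h-a$ on that interval. Let $\lambda'$ be the least eigenvalue above $1-h$. Since $(1-h-a)/(\lambda'-a)\le(1-h)/\lambda'$, we may take $\vartheta=((1-h)/\lambda')^2$.

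In (iii), $a>1-jh+h/2$ and $a>(1-h)/2\ge0.45$. Therefore

$$1-(j-1)h+h\le(1+4h)a\le M(g)\le1-(j-1)h+\frac{N_{(1-(j-1)h,1]}(g)}{N(g)}.$$

The last fraction is thus at least $h$, so $X_j(g)\le X_H(g)\le X_{j-1}(g)/h$. ∎

Put $D=h^{-5}$, and suppose that steps $k-1$ and $k$ satisfy (3.3). Either (ii) applies to $g_k$, or (iii) applies to $g_{k-1}$ with $t=t_k$. In the second case we use (i) twice. This gives

$$X_j(g_{k+1})-1\le\max\{\vartheta(X_j(g_k)-1),\ DX_{j-1}(g_{k-1})-1\}.\tag{3.4}$$

**Lemma 3** If $tM(g)\le2-4h$ and $t(1+h)\ell>2-h$, where $t,\ell>0$, then $N(g)\le(2/h)N_{[0,\ell]}(g)$.

**Proof.** We have $M(g)<\ell(1+h)(2-4h)/(2-h)\le\ell(1-h/2)$. Markov's inequality gives $N_{(\ell,1]}(g)\le(1-h/2)N(g)$. ∎

To control the bottom of the spectrum, let $T\ge1$ and define

$$\ell_j=\frac{(1+h)^j}T,\qquad G(g)=\sum_{\lambda_i\le1/T}(g^i)^2,\qquad Y_j(g)=\frac{N_{[0,\ell_j]}(g)}{G(g)}\quad(0\le j\le J).$$

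Here $J$ is the least index with $\ell_J\ge1$. Note that $R\le Y_J$ and $\|g\|^2\le G(g)+TN(g)$.

**Lemma 4** Let $0\le t\le T$, $G(g)>0$ and $TY_0(g)\le h$. Then $Y_j(g^+)\le2T^2Y_j(g)$. If $t\ell_j\le2-h$, and in particular if $j=0$, then $Y_j(g^+)\le Y_j(g)$.

**Proof.** The number $\gamma=G(g^+)/G(g)$ is the mean of $(1-t\lambda_i)^2$ over $\lambda_i\le1/T$, with weights $(g^i)^2/G(g)$. So $\gamma\ge(1-t/T)^2$. Jensen's inequality also gives $\gamma\ge(1-tY_0(g))^2\ge(1-h)^2$. Since $|1-t\lambda|\le T$ on $[0,1]$, the first claim follows.

The function $(1-t\lambda)^2$ is nonincreasing on $[0,1/T]$. Chebyshev's sum inequality therefore gives $N_{[0,1/T]}(g^+)\le\gamma N_{[0,1/T]}(g)$. If $1/T<\lambda\le\ell_j$ and $t\ell_j\le2-h$, then $-(1-h)\le1-t\lambda\le1-t/T$, so $(1-t\lambda)^2\le\gamma$. Summing proves the second claim. ∎

## 4. Lower bound for linear convergence on quadratic functions

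Define the open cone

$$\mathcal C(\delta,\varepsilon)=\{g:\ N_{((1-h)L,L]}(g)>\delta N(g),\ \ R(g)<\varepsilon L\}.$$

Put $T_*=3D^H$, which depends only on $\sigma_2$.

**Theorem 1** For each $\delta\in(0,1)$ there are $T\ge1/\delta$ and $\varepsilon>0$, depending only on $\delta,\sigma_2,c$, with the following property. Suppose that a long method, applied to a strictly convex quadratic, satisfies for some $r\ge1$

$$g_{r-2},g_{r-1},g_r\in\mathcal C(\delta,\varepsilon),\qquad t_{r-2},t_{r-1}\le\frac1{\delta L}.\tag{4.1}$$

Then $T/\kappa\le h$, and

$$t_k=\sigma_2\beta_k\le T/L\quad(k\ge r),\qquad \limsup_{k\to\infty}t_k\le T_*/L.$$

In particular, $|g_k^1|\ge(1-T/\kappa)^{k-r}|g_r^1|$ for $k\ge r$.

**Proof.** Rescale so that $L=1$, and set

$$T=\frac{3(D+1)^H}\delta,\quad E=\frac{8T^4}h,\quad \bar\varepsilon=\frac{\min\{h,1-c\}}T,\quad \varepsilon=\frac{\bar\varepsilon}{3(E+1)^J}.$$

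Since $\mu\le R(g_r)<\varepsilon$, we have $T\mu\le h$. We prove by induction that the steps from $r$ on are capped and at most $T$, and that

$$X_j(g_i)\le(D+1)^j/\delta,\qquad Y_j(g_i)\le3\varepsilon(E+1)^j\qquad(i\ge r-2).\tag{4.2}$$

Every $g\in\mathcal C(\delta,\varepsilon)$ has $X_j(g)<1/\delta$ and $G(g)\ge\|g\|^2/2$, hence $Y_j(g)\le2\varepsilon$. This starts the induction. Let $k\ge r$, and assume the claims for gradients up to $g_k$ and steps up to $t_{k-1}$.

*The next step is capped.* By (4.2), $R(g_i)\le\bar\varepsilon$ for $r-2\le i\le k$, and

$$\sigma_2\beta_k\le\frac{2X_H(g_{k-1})}{1-h}\le\frac34T.$$

Also $g_{k-2}^Tg_{k-1}=(1-t_{k-2}R(g_{k-2}))\|g_{k-2}\|^2\ge(1-h)\|g_{k-2}\|^2$. With $u=t_{k-2}g_{k-2}$ and $v=t_{k-1}g_{k-1}$, it follows that

$$R(s_{k,2})=\frac{N(u+v)}{\|u+v\|^2}\le\frac{2N(u)+2N(v)}{\|u\|^2+\|v\|^2}\le2\bar\varepsilon.$$

For a long method, $1/\alpha_k$ is a convex combination of $R(s_{k,1})$ and $R(s_{k,2})$. Hence $\alpha_k\ge1/(2\bar\varepsilon)\ge5T$, and so $\bar\alpha_k=\sigma_2\beta_k$. This trial step is accepted, because $\bar\alpha_kR(g_k)\le T\bar\varepsilon\le1-c$.

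*The bounds persist.* Lemma 2(i) gives $X_j(g_{r+1})\le D/\delta$, and (3.4) holds at the indices $r+1,\dots,k$. For $r\le i\le k$ and $j\ge1$ we also have

$$Y_0(g_{i+1})\le Y_0(g_i),\qquad Y_j(g_{i+1})\le\max\{Y_j(g_i),\ EY_{j-1}(g_{i-1})\}.\tag{4.3}$$

Indeed, if $t_i\ell_j\le2-h$, this is Lemma 4. Otherwise Lemma 3 gives $Y_j(g_{i-1})\le(2/h)Y_{j-1}(g_{i-1})$, and two steps increase $Y_j$ by a factor of at most $4T^4$.

Lemma 1 and induction on $j$ now give $X_j\le D^j/\delta$ and $Y_j\le2\varepsilon E^j$ up to index $k+1$. This implies (4.2) and completes the induction.

Finally, (3.4) and Lemma 1 give $\limsup X_j(g_k)\le D\limsup X_{j-1}(g_k)$. Thus $\limsup X_H(g_k)\le D^H$ and $\limsup t_k\le T_*$. ∎

**Remark 4.1.** These constants are far from optimal. Let $n=2$, $L=1$, $\sigma=\sigma_2$ and $\rho_k=\mu(g_k^1/g_k^2)^2$. For $k\ge r$ we have $\mu t_k<1$ and

$$\sqrt{\frac{\rho_k}{\rho_{k+1}}}=\frac{t_k-1}{1-\mu t_k}=\frac{\sigma-1+(\sigma-\mu)\rho_{k-1}}{1-\sigma\mu-(\sigma-1)\mu\rho_{k-1}}\ge\sigma-1+\sigma\rho_{k-1}.$$

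Using this twice, with the arithmetic–geometric mean inequality, gives $\rho_{k+1}\le1/(4\sigma(\sigma-1)^3)$ for $k>r$. Since $t_k\le\sigma(1+\rho_{k-1})$, the value $\sigma_2=1.2$ gives $t_k<33/L$ for all $k\ge r+3$.

We next show that nearly singular problems reach (4.1) for almost all data. Put $\Omega=\{1,\omega^{-1},\omega^{-2},\dots\}$.

**Assumption 4.1** The matrix $A_0\ne0$ is symmetric, positive semidefinite and singular. Neither $\|A_0\|$ nor $\sigma_2$ belongs to $\Omega$.

**Theorem 2** Suppose that Assumption 4.1 holds. Fix $x_0$, and apply a long method to

$$f(x)=\tfrac12x^T(A_0+\mu I)x-b^Tx.$$

For almost every $b\in R^n$ there are $T,\mu_0>0$ such that, for all $\mu\in(0,\mu_0)$ and all $k\ge0$,

$$f(x_k)-f(x_*)\ge\tfrac12\Big(1-\frac T\kappa\Big)^{2k}\big(f(x_0)-f(x_*)\big).$$

For these $\mu$ we also have $\liminf\|x_k-x_*\|^{1/k}\ge1-T_*/\kappa$.

**Proof.** Let $\lambda_i$ denote the eigenvalues of $A_0$, so that $\lambda_1=0$, and put $L_0=\|A_0\|$. A *limit run* is the recursion for $\mu=0$ with an arbitrary sequence of exponents $p_k$, where $\alpha_k=+\infty$ is allowed. It starts from $g_0=A_0x_0-b$, and its component $g_k^1$ is constant.

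(a) *For almost every $g_0$, every limit run has $g_k^1\ne0$ and $g_k^n\ne0$ for all $k$.*

Assume $g_0^1g_0^n\ne0$. We must exclude $t_k=1/L_0$. For $k=0$ this follows from $L_0\notin\Omega$.

Up to a given index there are countably many choices of the exponents and of the branches $\alpha_j,\sigma_1\beta_j,\sigma_2\beta_j$. Suppose that, for one such choice, $t_k=1/L_0$ occurs for the first time at $k\ge1$ on a set of $g_0$ of positive measure. With the choice fixed, the steps and the ratios $g_j^i/g_0^i$ are real rational functions of the variables $z_i=(g_0^i)^2$. Moreover,

$$t_k=\gamma\,\frac{\sum_iz_iW_i(z)}{\sum_i\lambda_iz_iW_i(z)},\qquad\gamma\in\{\omega^{p_k},\sigma_1\omega^{p_k},\sigma_2\omega^{p_k}\},$$

where each $W_i$ is a sum of squares of real rational functions. Therefore

$$\sum_i(\gamma L_0-\lambda_i)z_iW_i(z)=0$$

on a set of positive measure, and hence identically, including at negative values of the $z_i$.

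Choose an open orthant on which all $(\gamma L_0-\lambda_i)z_i\ge0$. There every term is nonnegative, so every term vanishes identically. If step $k$ uses $\alpha_k$, the term $i=1$ is nonzero on the original set. If it uses $\beta_k$, the term $i=n$ is nonzero there, because $\gamma\ne1$ and $g_{k-1}^n\ne0$. Both cases are contradictory, which proves (a).

(b) *Passage to the limit.* Fix $b$ as in (a). We claim that there is $T$ such that, for all small $\mu$, the run satisfies the hypothesis of Theorem 1 and has $t_k\le T/L$ for every $k\ge0$. Otherwise choose $\mu_\nu\to0$ so that this fails for $\mu_\nu$ with $T=\nu$.

By (a), the quotients $\beta_k$ and $1/\alpha_k$ are continuous at each limit run. So if the first $k$ steps converge as $\nu\to\infty$, then $\bar\alpha_k$ converges, and $p_k$ is bounded by (3.2). A diagonal subsequence therefore converges, index by index, to a limit run.

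Rescale so that $L_0=1$, and let $\lambda_+$ be the least positive eigenvalue. For $k\ge1$ this limit run satisfies

$$\tau\le t_k\le\sigma_2\beta_k\le\sigma_2/\lambda_+.$$

It also has $p_k=0$ whenever $\bar\alpha_kR(g_k)<2(1-c)$.

(c) *The limit run enters the cone.* Put $\ell_j'=(1+h)^j\lambda_+/2$ and $Z_j=N_{[0,\ell_j']}$, so that $Z_0=0$. If $t_k\ell_j'\le2-h$, then

$$Z_j(g_{k+1})\le\max\{1-\tau\lambda_+,1-h\}^2Z_j(g_k).$$

Otherwise Lemma 3 and the boundedness of the steps give $Z_j(g_{k+1})\le CZ_{j-1}(g_{k-1})$, with $C$ independent of $k$. Lemma 1 and induction on $j$ yield $N(g_k)\to0$.

Since $g_k^1$ is a nonzero constant, $R(g_k)\to0$ and $\alpha_k\to\infty$. Thus all late steps are capped, and (3.4) shows that $X_H(g_k)$ is bounded.

Choose $\delta$ with $X_H(g_k)<1/\delta$ and $t_k<1/\delta$ for all $k$, and take $T,\varepsilon$ from Theorem 1. For some large $r$, the limit run satisfies (4.1) with strict inequalities. So do the runs for $\mu_\nu$ far along the subsequence, and their first $r$ steps are below $1/(\delta L)$. Theorem 1 bounds all their steps by $T/L$. This contradiction proves the claim in (b).

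(d) *The rate.* Let $P$ be the orthogonal projector onto $\ker A_0$. Then

$$Pg_k=\prod_{i<k}(1-t_i\mu)\,Pg_0,\qquad f(x_k)-f(x_*)\ge\frac{\|Pg_k\|^2}{2\mu}.$$

As $\mu\to0$, we have $Pg_0\to-Pb\ne0$ and $f(x_0)-f(x_*)=\|Pg_0\|^2/(2\mu)+O(1)$. The two conclusions follow from $t_k\le T/L$ and $\limsup t_k\le T_*/L$. ∎

Together with (3.2), Theorem 2 shows that reducing $f-f(x_*)$ by a factor $\epsilon\le1/4$ takes $\Theta(\kappa\log(1/\epsilon))$ iterations, with constants independent of $\mu$ and $\epsilon$.

In high dimension a spectral gap is not needed. The next result covers, for example, eigenvalues proportional to $1,2^{-2},\dots,n^{-2}$.

**Corollary 1** Let $\eta\in(0,1)$ and $B\ge1$. There are $T$ and $n_0$, depending only on $\eta,B,\sigma_2,c$, with the following property. Suppose that a strictly convex quadratic has $n\ge n_0$, $L\le1/2$ and $\operatorname{tr}A\le BL$, and that $g_0$ is standard Gaussian. Then, with probability at least $1-3\eta$, a long method has $t_k\le T/L$ and $|g_k^1|\ge(1-T/\kappa)^k|g_0^1|$ for all $k$.

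**Proof.** For $n\ge8/\eta$, each of the events

$$|g_0^n|>\eta,\qquad N(g_0)\le BL/\eta,\qquad\|g_0\|^2\ge n/2$$

has probability at least $1-\eta$. Take $\delta=\eta^3/(4B)$. On these events $L(g_0^n)^2>4\delta N(g_0)$, and $R(g_0)<\varepsilon L/4$ if $n$ is large. The step $t_0=1$ is then accepted, and it multiplies every component by a number in $[1/2,1]$. So (4.1) holds with $r=1$. ∎

## 5. Lower bound for general functions

**Assumption 5.1** The function $f$ has a Lipschitz continuous Hessian near a local minimizer $x_*$. The matrix $A=\nabla^2f(x_*)$ is positive definite, and $L\ne1$.

The last condition prevents the initial step $\bar\alpha_0=1$ from removing the top component.

**Theorem 3** There are $T$ and $\kappa_0>T$, depending only on $\sigma_2,c,L$, with the following property. If Assumption 5.1 holds and $\kappa\ge\kappa_0$, then there is an open set $U$ with $x_*\in\overline U$ from which every long method converges to $x_*$ and satisfies

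$$\|g_k\|\ge\tfrac14\Big(1-\frac T\kappa\Big)^k\|g_0\|>0\qquad(k\ge0).$$

For $L\le1/2$ the constants can be chosen independently of $L$.

**Proof.** Rescale so that the largest eigenvalue is 1. The first trial step $t_0\ne1$ then equals the original $L$. Choose

$$0<\delta<\min\Big\{\frac12,\ \frac1{t_0},\ \frac{(1-t_0)^2}{1+(1-t_0)^2}\Big\}.$$

If $t_0\le1/2$, take $\delta=1/6$. Use the constants from the proof of Theorem 1.

Let $u=v_1+\sqrt\mu\,v_n$. If $t_0\mu\le1/2$, then both $u$ and $(I-t_0A)u$ have $X_H<1/\delta$ and $R\le4(1+(1-t_0)^2)\mu$. So both lie in $\mathcal C(\delta,\varepsilon)$ when $\kappa$ is large. Put $V(g)=G(g)/(g^1)^2$. Then $V(u)=1$, and $V(g^+)\le V(g)$ for $t\le T$.

Let $U$ consist of the points $x_0\ne x_*$ close to $x_*$ whose gradient direction is close to that of $u$. Since $\nabla f$ is a local diffeomorphism, $U$ is open and $x_*\in\overline U$. From $U$ the first trial step is accepted, $g_0,g_1\in\mathcal C(\delta,\varepsilon)$, and $V(g_0),V(g_1)<2$.

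We repeat the induction of Theorem 1 with $r=1$, adding (3.3) and $V(g_i)\le3$ to the hypothesis. Constants in $O(\cdot)$ may depend on $f$ and the parameters, but not on $k$ or $x_0$.

The steps already taken satisfy (3.1) and $t_i\le T$, with $t_i\ge1$ for $i\ge1$. By local strong convexity, the iterates stay near $x_*$ and their errors decay geometrically. In particular,

$$\sum_{i\le k}\|g_i\|=O(\|g_0\|).\tag{5.1}$$

For $t\le T$, Taylor's theorem gives

$$\nabla f(x_i-tg_i)=(I-tA)g_i+O(\|g_i\|^2),\qquad y_{k,j}=As_{k,j}+O(\|g_0\|\|s_{k,j}\|),$$

$$f(x_k)-f(x_k-tg_k)=t\|g_k\|^2\big(1-tR(g_k)/2+O(\|g_0\|)\big).$$

Thus $g_{k-2}^Tg_{k-1}>0$, and $\alpha_k,\beta_k$ differ from their quadratic expressions by factors $1+O(\|g_0\|)$. If $U$ is small enough, the estimates in Theorem 1 still give $\sigma_2\beta_k\le T<\alpha_k$, acceptance of the capped step, and (3.3).

The functions $X_j,Y_j,V$ are ratios of quadratic forms. By (4.2), $V\le3$ and $N(g)\ge\mu\|g\|^2$, their denominators at $g_i$ are at least a constant times $\|g_i\|^2$. The exact step multiplies these denominators by at least $h^2$, except possibly for $X_j$ at $i=0$, where no such estimate is needed. Replacing $(I-t_iA)g_i$ by $g_{i+1}$ therefore changes each ratio by $O(\|g_i\|)$.

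Consequently the bound on $X_j(g_2)$, the recurrences (3.4) and (4.3), and the monotonicity of $V$ hold up to additive errors. By (5.1), the errors sum to at most $\varepsilon$ when $U$ is small. Lemma 1 and induction on $j$ give, up to index $k+1$, the bounds $V\le3$, $Y_0\le3\varepsilon$ and

$$X_j\le D(D+1)^{j-1}/\delta+\varepsilon,\qquad Y_j\le3\varepsilon E(E+1)^{j-1}+\varepsilon.$$

These imply (4.2), so the induction closes.

Finally, $\|g_k\|^2\le(1+h)G(g_k)\le4(g_k^1)^2$. Hence

$$g_{k+1}^1=\big(1-t_k\mu+O(\|g_k\|)\big)g_k^1,\qquad t_k\mu\le T/\kappa\le h.$$

By (5.1), $|g_k^1|\ge\frac12(1-T/\kappa)^k|g_0^1|$ when $U$ is small. Since $|g_0^1|\ge\|g_0\|/2$, the theorem follows. ∎

**Remark 5.1.** These runs are not even R-superlinear. The superlinear convergence announced in [1, Remark 4.1] therefore does not follow from smoothness and strong convexity. There is no conflict with the conditional statement [1, Theorem 4], whose condition (7.1) fails throughout $U$.

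## 6. Superlinear convergence

This section covers every formula in (2.1) and (2.2). Put $\Gamma=\{\omega^p,\sigma_1\omega^p,\sigma_2\omega^p:\ p=0,1,\dots\}$.

**Assumption 6.1** The function $f$ is a strictly convex quadratic on $R^2$, with $\kappa>\max\{2,1/\sigma_1\}$, and $\sigma_2<2(1-c)$. The eigenvalues are nonresonant: $\mu,L\notin\Omega$, and for all $\gamma,\gamma'\in\Gamma$,

$$\kappa\ne\frac1\gamma,\qquad\kappa\ne\frac1\gamma+\frac1{\gamma'},\qquad\kappa\ne\frac1\gamma+\frac\kappa{\gamma'}.\tag{6.1}$$

Condition (6.1) excludes only countably many $\kappa$. The parameters in Remark 3.1 satisfy $\sigma_2<2(1-c)$.

Let $\mathcal T$ be the finite set of numbers $\gamma/\mu$ and $\gamma/L$, $\gamma\in\Gamma$, that are at least $\tau/(2L)$. By (6.1) and $\sigma_2<2$, no sum $1/t+1/t'$ with $t,t'\in\mathcal T$ equals $\mu$ or $L$. Fix a neighborhood of $\mathcal T$ on which these sums stay bounded away from $\mu$ and $L$, and call its elements *regular*.

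Put $d=m-1$ and $q_k=\ln|g_k^1/g_k^2|$. Constants below depend only on $A$, $m$ and the parameters.

**Lemma 5** Under Assumption 6.1 there is $Q$ with the following property. Let $k\ge1$ and $|q_{k-d}|,|q_{k-1}|,|q_k|\ge Q$. For the formulas (2.2), assume also that $t_{k-1}$ and $t_{k-2}$ are regular. Then $t_k$ is regular, and the following table holds, with errors $O(1)$ in the last column.

| Case | Signs of $q_{k-d},q_{k-1},q_k$ | $t_k$ is close to | $q_{k+1}$ |
|---|---|---|---|
| (a) | $-,\ -,$ any | $1/L$ | $q_k-2q_{k-d}$ |
| (b) | $+,\ +,\ +$ | $1/\mu$ | $q_k-2q_{k-d}$ |
| (c) | $-,\ +,$ any | $\sigma_1\omega^p/\mu,\ p\ge0$ | $q_k$ |
| (d) | $+,\ +,\ -$ | $\omega^p/\mu,\ p\ge1$ | $q_k$ |
| (e) | $+,\ -,$ any | $\sigma_2/L$ | $q_k$ |

The step changes $\ln|g_k^2|$ by $-2|q_{k-d}|+O(1)$ in case (a), and by $O(1)$ otherwise.

**Proof.** Each formula has the form

$$\alpha_k=\frac{w_1+w_2}{\mu w_1+Lw_2},\qquad w_i=\lambda_i^e\sum_j(s_{k,j}^i)^2,\qquad e\in\{0,1\}.$$

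We claim that $w_i$ lies between two positive constant multiples of $(g_{k-d}^i)^2$. The upper bound holds because the steps are bounded. For (2.1), the lower bound follows from $s_{k,j-1}-s_{k,j}=t_{k-j}g_{k-j}$ with $j=\min\{d,k\}$. For (2.2), it follows from regularity and

$$s_{k,2}^i=-t_{k-1}t_{k-2}\Big(\frac1{t_{k-1}}+\frac1{t_{k-2}}-\lambda_i\Big)g_{k-2}^i.\tag{6.2}$$

Hence $\ln(w_1/w_2)=2q_{k-d}+O(1)$. The numbers $\alpha_k$, $\beta_k$ and $1/R(g_k)$ are thus governed by $q_{k-d}$, $q_{k-1}$ and $q_k$ respectively. Each is within $O(e^{-2Q})$ of $1/\mu$ if the sign is positive, and of $1/L$ if it is negative.

In cases (a) and (b) the safeguard is inactive, and the trial step is accepted since $c<1/2$. Thus $t_k=\alpha_k$ and

$$1-t_k\mu=\frac{(L-\mu)w_2}{\mu w_1+Lw_2},\qquad1-t_kL=-\frac{(L-\mu)w_1}{\mu w_1+Lw_2}.$$

These identities give the assertions in both cases.

In case (c) the lower safeguard is active, since $\kappa>1/\sigma_1$. In case (d) the trial step is close to $1/\mu$ and is rejected, since $\kappa>2$. In case (e) the upper safeguard is active, and the step is accepted since $\sigma_2<2(1-c)$. The exponent $p$ is bounded by (3.2). By (6.1), in these three cases $t_k$ stays away from both $1/\mu$ and $1/L$. So both components change by factors bounded above and away from zero in modulus. ∎

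**Theorem 4** Suppose that Assumption 6.1 holds. For each $m$-point formula in (2.1) or (2.2):

(i) there is $\eta>0$ such that every run with $0<|g_0^1|<\eta|g_0^2|$ satisfies

$$-\ln\|x_k-x_*\|=\Theta\big(5^{k/(2m+1)}\big)\qquad(k\to\infty),$$

so its R-order is exactly $5^{1/(2m+1)}$;

(ii) no infinite run, from any starting point, converges Q-superlinearly.

**Proof.** (i) Suppose that $q_{k-d},\dots,q_k$ all equal $-a+O(1)$, where $a=-q_k$ is large. By Lemma 5, the next $2d+3$ steps are as follows, with errors $O(1)$:

- two steps of type (a), which produce the values $a$ and $3a$;
- $d-1$ steps of type (c), which keep the value $3a$;
- two steps of type (b), which produce $3a-2a=a$ and then $a-6a=-5a$;
- one step of type (d) and $d-1$ steps of type (e), which keep the value $-5a$.

The last $d$ steps each change $q$ by at most the constant in Lemma 5. So the initial configuration recurs after $2d+3=2m+1$ steps, with a fixed error bound and with $a$ replaced by $5a+O(1)$.

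Since $\mu,L\notin\Omega$, we have $q_1=q_0+O(1)$. For small $\eta$ the configuration therefore holds at $k_0=1$. For (2.2), the proof of Lemma 5 applies at $k=1,2$ without regularity of $t_0$. Indeed, $s_{1,2}=s_{1,1}$, and at $k=2$ the sum $1/t_1+1/t_0$ in (6.2) is close to $L+1/t_0\ge L+1$.

Put $k_j=1+j(2m+1)$ and $a_j=-q_{k_j}$. Then $a_{j+1}=5a_j+O(1)$, so $a_j=\Theta(5^j)$ once $a_0$ is large. During cycle $j$ the quantity $\ln|g^2|$ falls by $4a_j+O(1)$, and the second component dominates at each $k_j$. Hence $-\ln\|g_{k_j}\|=\Theta(5^j)$. Since $\|g_{k+1}\|\le C\|g_k\|$, the intermediate indices obey the same estimate.

(ii) If a component vanishes, then soon $t_k=\alpha_k=\beta_k$ is the reciprocal of the other eigenvalue, and the run terminates. So in an infinite run all $q_k$ are finite.

Suppose that $\|g_{k+1}\|/\|g_k\|\to0$. The multiplier of the larger component then tends to zero, and the other multiplier stays away from zero. Hence $|q_k|\to\infty$, and $t_k$ approaches $1/\mu$ when $q_k>0$ and $1/L$ when $q_k<0$.

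Lemma 5 thus applies for all large $k$. Only cases (a) and (b) can occur, and in both of them $q_{k-d},q_{k-1},q_k$ now have the same sign. The sign is therefore eventually constant, which gives

$$|q_{k+1}|=|q_k|-2|q_{k-d}|+O(1)<|q_k|.$$

This contradicts $|q_k|\to\infty$. ∎

**Remark 6.1.** From the same starting points, the two-point methods have order $5^{1/5}\approx1.380$ and all four three-point methods have order $5^{1/7}\approx1.258$. Each additional point adds two steps to the cycle, and in both of them the safeguard overrides the formula. For large $\kappa$, Theorems 3 and 4 apply to the same quadratic. A long method is then R-superlinear on one open set and needs order $\kappa\log(1/\epsilon)$ iterations on another.

## 7. Conclusion

For BB1, TBB1 and TBB1′, every admissible value $\sigma_2\in(1,2)$ allows runs in which the upper safeguard stays active and all steps are $O(1/L)$. Under Assumption 4.1 this happens for almost every linear term once $\mu$ is small. Under Assumption 5.1 it happens on an open set once $\kappa$ is large. So the linear dependence on $\kappa$ in (3.2) cannot be improved by discarding a null set of data. Under Assumption 6.1, R-superlinear convergence occurs on an open set with exact order $5^{1/(2m+1)}$, which decreases as points are added.

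The lower bounds of Sections 4 and 5 are not claimed for the short formulas, and Theorem 4(i) does not classify all starting points.
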